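# An Iterated Logarithm Limits the Improvement of Capacity Bounds in Decision Theoretic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler's bound for learning under an arbitrary bounded loss is proportional to the logarithm $K(t)$ of the capacity of the decision rule space, measured at the scale of the desired accuracy. The natural candidate for the best replacement of this quantity is the integral $I=\int_0^1K(t)\,dt$. We show that it cannot be reached. For every small $\varepsilon$ we construct a finite problem, with a rule of zero risk, on which every learning method needs $\Omega((I+1)\varepsilon^{-1}\ln\ln(1/\varepsilon))$ examples. We also construct a single problem with $I<\infty$ that cannot be learned from $O(1/\varepsilon)$ examples.

The obstruction is sharp up to the power of the iterated logarithm. For every countable rule space and every loss in $[0,1]$, at fixed relative accuracy and confidence, $O((I+1)\varepsilon^{-1}(\ln\ln(1/\varepsilon))^3)$ examples suffice. If $K(t)\le Dt^{-p}$ for a fixed $p<1$, then $O((D+\ln(1/\delta))/(\alpha^2\nu))$ examples suffice in Haussler's relative error model. The methods attaining these upper bounds are randomized, may return rules outside the given space, and are not claimed to be computationally efficient.

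## 1. INTRODUCTION

Haussler (1992) extended the PAC model to arbitrary actions, outcomes and bounded losses. He bounded the sample size for all such problems in terms of one covering number, the *capacity*. For classification his bounds have since been replaced by optimal ones. The general setting raises three questions that classification does not answer:

1. The bound charges as much for a distinction between rules that barely affects the loss as for one that changes it completely. Can each scale be charged in proportion to its size?

2. In classification, logarithmic factors are removed by letting several rules vote. When actions can be neither averaged nor expected to coincide, can some logarithm be unavoidable for every method?

3. Are the logarithms of the accuracy parameters needed for finite dimensional spaces, such as neural nets, when the loss is neither convex nor smooth?

We answer the second question with an example. Two upper bounds then show that the example is close to the worst possible, and answer the other two.

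### 1.1. The Framework

Examples $z=(x,y)$ are drawn independently from an unknown distribution $P$ on $Z=X\times Y$. A decision rule is a map $f:X\to A$, and $l:Y\times A\to[0,1]$ is a known loss function. Write $l_f(z)=l(y,f(x))$ and $\mathbf r(f)=\mathbf E\,l_f$. Let $\mathbf r^*$ be the infimum of the risk $\mathbf r$ over a given rule space $\mathcal H$.

The loss induces the pseudo metric $\rho(a,a')=\sup_y|l(y,a)-l(y,a')|$ on actions. The capacity $\mathcal C(t)$ is the least $N$ such that, for every distribution $Q$ on $X$, some $N$ members of $\mathcal H$ form a $t$-cover of $\mathcal H$ for the distance $\mathbf E_Q\,\rho(f(x),g(x))$. Put
$$K(t)=\ln\mathcal C(t),\qquad I=\int_0^1K(t)\,dt .$$

A learning method may be randomized and may return any rule. For $0<\alpha,\nu,\delta\le1/2$, let $m(\alpha,\nu,\delta)$ be the least sample size at which some method returns, for every $P$ and with probability at least $1-\delta$, a rule $f$ with
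$$\mathbf r(f)\le\mathbf r^*+\alpha(\mathbf r^*+\nu).$$
Up to a constant factor in $\alpha$, this is the one-sided form of Haussler's $d_\nu$ criterion.

Let $m_0(\varepsilon)$ be the least sample size at which some method attains risk at most $\varepsilon$, with probability at least $1/2$, whenever a rule in $\mathcal H$ has risk zero. Clearly $m(\alpha,\nu,\delta)\ge m_0(\alpha\nu)$.

### 1.2. Summary and Discussion of the Results

Lemma 1 and Theorem 9 of Haussler (1992) give, for an absolute constant $c>0$,
$$m(\alpha,\nu,\delta)=O\!\left(\frac{K(c\alpha\nu)+\ln(1/\delta)}{\alpha^2\nu}\right).\tag{1}$$
A binary choice that changes the loss by $t$ should cost about $t$ times as much as one that changes it by $1$. This suggests replacing $K(c\alpha\nu)$ by $I$.

Theorem 1 shows that this replacement is false for every learning method, by a factor of order $\ln\ln(1/\nu)$ when $\alpha$ is fixed. Theorem 2 shows that, for countable $\mathcal H$ and fixed $\alpha$, it becomes true after multiplication by $(\ln\ln(1/\nu))^3$. Theorem 3 shows that for countable $\mathcal H$ with $K(t)\le Dt^{-p}$ and $p<1$, the term $K(c\alpha\nu)$ can be replaced by $D$, with a constant depending only on $p$. By Corollary 2, this last statement fails at $p=1$.

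The closest earlier work concerns classification. Li, Long, and Srinivasan (2001) removed the factor $\ln(1/\alpha)$ from Haussler's pseudo dimension bound. The factor $\ln(1/\nu)$ can be necessary for methods that return a member of $\mathcal H$ (Bousquet et al., 2020; Hanneke, Larsen, and Zhivotovskiy, 2024). For unrestricted binary classifiers it was removed by Hanneke (2016), following Simon (2015), in the noise-free case, and by Mathiasen, Qian, and Zhivotovskiy (2026) in general. Theorem 3 extends the resulting sample size bound to arbitrary action spaces and bounded losses, by a different proof. The method of Mathiasen et al., unlike ours, is deterministic and needs no accuracy or confidence parameters.

Other related results include the multiclass bounds of Pabbaraju (2026) and the study of problems with several correct answers by Hanneke et al. (2026). Srebro, Sridharan, and Tewari (2010) give small-loss bounds, with logarithmic factors, for smooth losses. We know of no earlier lower bound for unrestricted methods that exceeds the order of $(I+1)/\varepsilon$ in the noise-free case.

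### 1.3. Methods and Their Sources

The lower bound starts from the coupon collector example of Auer and Ortner (2007), in which the target is a small set hidden among unobserved points. On its own, that example is harmless to a method that may leave $\mathcal H$. We arrange many copies of it in a tree, at decreasing scales, so that every action commits the learner to a guess in one of them.

The upper bounds enumerate guesses about a good rule and test them on new data, as in Hopkins et al. (2022). Each new rule is made accurate where earlier ones suffer loss, an idea of Schapire (1990) and Simon (2015). The tests use chaining with brackets (cf. Ossiander, 1987). Voting is replaced by two ways of combining rules that use only distances between actions (Lemmas 5 and 6).

Lemma 2 is a metric version of familiar scale-sensitive estimates (Alon et al., 1997; Bartlett, 1998). We prove it by compression through boosting (Freund, 1995; Hanneke, Kontorovich, and Sadigurschi, 2019).

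### 1.4. Organization and Notation

Section 2 contains the lower bound and can be read by itself. Section 3 introduces the tools used for the upper bounds of Sections 4 and 5. Three technical proofs are deferred to the Appendix.

Throughout, $\mathcal H$ is countable, and $l_h$ and $\rho(g,h)$ are measurable for $g,h\in\mathcal H$. Here $\rho(g,h)$ denotes the function $x\mapsto\rho(g(x),h(x))$. We write $\hat{\mathbf E}$ for an empirical mean, $\mathbf 1$ for an indicator, and $a_+=\max(a,0)$. Implied constants are absolute, except that in Section 5 they may depend on $p$.

## 2. A BETTING PROBLEM THAT EXCEEDS THE CAPACITY INTEGRAL

### 2.1. The Construction

Each action will be a bet with a fixed stake, and an outcome will be the list of bets that lose. Let $k$ be a large integer and put
$$J=k^2-k,\qquad d_j=k^j,\qquad N_j=k^2-j+1\qquad(1\le j\le J+1).$$
For $j\le J$, let $T_j$ be a set of $d_jN_j$ *tickets*, and let $\mathcal S_j$ be the family of its subsets of size $d_j$. Let $T_{J+1}$ have $k^{kd_{J+1}}+1$ tickets, and let $\mathcal S_{J+1}$ be the family of its singletons.

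A *node* of level $j\le J+1$ is a sequence $v=(S_1,\dots,S_{j-1})$ with $S_i\in\mathcal S_i$. For large $k$, the number of nodes of level $j$ is at most
$$\prod_{i<j}(ek^2)^{d_i}\le e^{d_j}.\tag{2}$$

An *action* of level $j$ is a pair $(v,c)$, where $v$ is a node of level $j$ and $c\in T_j$. Its *stake* is $1/d_j$. The outcomes are the subsets of $A$. The loss $l(y,a)$ is the stake of $a$ if $a\in y$, and zero otherwise. Thus the distance between two distinct actions is the larger of their stakes.

Let $X=T_1\times\dots\times T_J$. The space $\mathcal H$ has one rule for each sequence $(S_1,\dots,S_{J+1})$ with $S_j\in\mathcal S_j$. At $x$, this rule finds the least $j\le J$ with $x_j\in S_j$ and takes the action $((S_1,\dots,S_{j-1}),x_j)$. If there is no such $j$, it takes $((S_1,\dots,S_J),c)$, where $S_{J+1}=\{c\}$.

**LEMMA 1.** *For this problem, $I=O(k^2)$.*

*Proof.* Theorem 6 of Haussler (1992) implies that a family of sets of VC dimension at most $d$ has, under every distribution, an $\eta$-cover of size at most $2(2e/\eta)^{2d}$ for $0<\eta\le1$. The family $\mathcal S_j$ has VC dimension at most $d_j$.

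Let $j\le J$ and $2/d_{j+1}<t\le2/d_j$. Under any $Q$, two rules with the same $S_1,\dots,S_{j-1}$ are at distance at most
$$Q(x_j\in S_j\triangle S_j')/d_j+1/d_{j+1}.$$
We therefore obtain a $t$-cover by specifying $S_1,\dots,S_{j-1}$ exactly and $S_j$ to within $td_j/2$. By (2),
$$K(t)\le2d_j+2d_j\ln\frac{4e}{td_j}.$$
The integral of the right side over $(0,2/d_j]$ is an absolute constant, so these $J$ ranges contribute $O(k^2)$.

For $t>2/d_1$ we have $K(t)=0$. For $t\le2/d_{J+1}$ we use $K(t)\le\ln|\mathcal H|\le k^2d_{J+1}$, which contributes at most $2k^2$. ∎

### 2.2. The Lower Bound

**THEOREM 1.** *For all sufficiently large $k$ and all $0<\varepsilon\le k^{-2k^2}$, the problem above satisfies*
$$m_0(\varepsilon)>\frac{k^2\ln k}{32\,\varepsilon}.$$

*Proof.* We choose $P$ at random and show that any method with $m=\lfloor k^2\ln k/(32\varepsilon)\rfloor$ examples fails with probability $1-o(1)$ as $k\to\infty$, uniformly in $\varepsilon$.

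*The distribution.* Call the action $((S_1,\dots,S_{j-1}),c)$ *open* at $x$ if $x_i\notin S_i$ for all $i<j$ and, when $j\le J$, also $c=x_j$. Every rule in $\mathcal H$ takes only open actions. Let $x$ be uniform on $X$. Since $\prod_{i<j}(1-1/N_i)=N_j/k^2$, a given action of level $j$ is open with probability
$$\pi_j=\frac1{k^2d_j}\quad(j\le J),\qquad\pi_{J+1}=\frac1k .$$

Give each node $v$, of level $j$ say, an independent uniform *secret* $S_v^*\in\mathcal S_j$. Call $(v,c)$ *safe* if $c\in S_v^*$. Given $x$, generate the outcome as follows:

- an action that is not open loses;
- an open safe action does not lose;
- an open unsafe action of level $j$ loses with probability $q_j=4\varepsilon d_j\le1/2$, independently of the others.

Following the secrets from the root gives a rule in $\mathcal H$ of risk zero. Every unsafe action has expected loss at least $4\varepsilon$ at every $x$.

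*What the sample reveals.* Give each action of level $j$ a row of bits. They are all zero if the action is safe, and are independent with mean $q_j$ otherwise. When an action is open for the $i$th time, its $i$th bit decides whether it loses. Let the *table* consist of the first $\lfloor2m\pi_j\rfloor$ bits of each row of level $j$.

For large $k$ we have $m\pi_j\ge k^{k^2}$ for all $j$, whereas $\ln|A|\le k^2d_{J+1}=k^{k^2-k+3}$. By Chernoff's bound and a union bound, with probability $1-o(1)$ no action of any level $j$ is open more than $2m\pi_j$ times. This event depends only on the instances. When it holds, the sample is determined by the instances and the table.

Call a ticket *clean* at a node if the corresponding row of the table is zero. An unsafe ticket of level $j$ is clean with probability at least
$$(1-q_j)^{2m\pi_j}\ge\exp(-16\varepsilon m\pi_jd_j)\ge k^{-k^2\pi_jd_j/2}.$$
For $j\le J$ this bound is $k^{-1/2}$, and each node has at least $kd_j$ unsafe tickets. For $j=J+1$ it is $k^{-kd_j/2}$, and each node has $k^{kd_j}$ unsafe tickets. In both cases the expected number of clean unsafe tickets at a node is at least $d_j\sqrt k$. By Chernoff's bound and (2), every node has at least $d_j\sqrt k/2$ clean tickets, except with probability
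$$\sum_j\exp(d_j-d_j\sqrt k/8)=o(1).$$

*The learner's risk.* Condition on the instances, the table and the learner's coins, and suppose that both events hold. The returned rule $f$ is then fixed. All rows at a node have the same length, so its secret is conditionally uniform among the members of $\mathcal S_j$ that consist of clean tickets. Hence every action is safe with conditional probability at most $2/\sqrt k$.

By Markov's inequality, $f$ takes safe actions on more than half of $X$ with conditional probability at most $4/\sqrt k$. Otherwise $\mathbf r(f)\ge2\varepsilon$. Thus for some choice of the secrets the method fails with probability greater than $1/2$. ∎

**COROLLARY 1.** *For every sufficiently small $\varepsilon$ there is a problem with $X$, $Y$ and $A$ finite for which*
$$m_0(\varepsilon)=\Omega\!\left(\frac{I+1}{\varepsilon}\,\ln\ln\frac1\varepsilon\right).$$

*Proof.* Take the largest $k$ with $\varepsilon\le k^{-2k^2}$. Then $\ln(1/\varepsilon)\le k^3$. Apply Lemma 1 and Theorem 1. ∎

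**COROLLARY 2.** *There is a single problem with $\mathcal H$ countable and $I<\infty$, and hence with $K(t)\le I/t$, such that as $\varepsilon\to0$,*
$$m_0(\varepsilon)=\Omega\!\left(\frac{\ln\ln(1/\varepsilon)}{\varepsilon\,(\ln\ln\ln(1/\varepsilon))^2}\right).$$

*Proof.* For each large $i$, take the problem above with $k_i=2^{2^i}$, mark its components with the subscript $i$, and put $s_i=(ik_i)^{-2}$. Let $X=\prod_iX_i$. Let $Y$, $A$ and $\mathcal H$ be the disjoint unions of their counterparts, a rule of $\mathcal H_i$ reading only coordinate $i$. For $y\in Y_i$, let $l(y,a)=s_il_i(y,a)$ if $a\in A_i$, and $l(y,a)=s_i$ otherwise.

On $A_i$ we have $\rho=s_i\rho_i$, and the union of the $A_i$ with $s_i\le t$ has diameter at most $t$. Therefore
$$\mathcal C(t)\le1+\sum_{i:\,s_i>t}\mathcal C_i(t/s_i)\le\prod_{i:\,s_i>t}2\,\mathcal C_i(t/s_i).$$
Lemma 1 now gives $I\le\sum_is_i(I_i+\ln2)<\infty$.

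Actions outside $A_i$ are of no use against outcomes in $Y_i$. So for $\varepsilon\le\varepsilon_i=s_ik_i^{-2k_i^2}$, Theorem 1 gives $m_0(\varepsilon)>2^i\ln2/(32i^2\varepsilon)$. Choose $i$ with $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$. Then $2^i=\Theta(\ln\ln(1/\varepsilon))$, and the claim follows. ∎

## 3. CELLS, TESTS, AND STOPPED SEQUENCES OF RULES

### 3.1. Dividing the Rule Space and Testing Candidates

**DEFINITION 1.** A *$(t,b)$-partition* of $\mathcal H$ on a sequence of points is a partition in which any two members of a part are more than $t$ apart at no more than $b$ of the points.

**LEMMA 2.** *There is an absolute constant $C_0\ge2$ such that the following hold whenever $t>0$, $n\ge1$, $\kappa\ge1+K(t/1200)$ and $b\ge C_0\kappa\ln^2(e+n/\kappa)$.*

1. *On any sequence of at most $2n$ points, $\mathcal H$ has a $(t,b)$-partition with at most $e^b$ parts.*
2. *Fix a rule $h$, not necessarily in $\mathcal H$, and draw $n$ points from $Q$. With probability at least $1-e^{-b}$, every $g\in\mathcal H$ that is more than $t$ from $h$ at no more than $b$ of them satisfies $Q(\rho(g,h)>3t)\le20b/n$.*

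The lemma holds for functions into any pseudo metric space. In particular it applies to $\{l_g:g\in\mathcal H\}$, whose capacity is at most $\mathcal C$ because $|l_g-l_{g'}|\le\rho(g,g')$.

**LEMMA 3.** *Let $t>0$, $0<\theta\le1/2$ and $\kappa\ge1+K(t/3600)$. There are a number $b$ with $\kappa\le b=O(\kappa\ln^2(1/\theta))$ and a procedure with the following property. Given a Poisson process on $X$ of unknown finite intensity $\mu$, the procedure divides $\mathcal H$ into at most $e^b$ cells. For each fixed $h\in\mathcal H$, with probability at least $1-2e^{-b}$, every $g$ in the cell of $h$ satisfies*
$$\mu(\rho(g,h)>t)\le\theta\mu(X)+40b .$$

Suppose $w:Z\to[0,s]$ is known. Draw a Poisson number of examples with mean $n$, keep each with probability $w(z)/s$, and apply Lemma 3 to the instances kept. We call this *forming cells for $w$*. The conclusion becomes
$$\mathbf E\big[w\,\mathbf 1(\rho(g,h)>t)\big]\le\theta\,\mathbf Ew+40sb/n.\tag{3}$$

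**LEMMA 4.** *Suppose each of finitely many candidates $u$ has functions $\psi_{u,j}$ on $Z$, with $j$ in a common finite index set. Suppose $\lambda_j>0$, $|\lambda_j\psi_{u,j}|\le1/2$, and at most $e^{B_j}$ distinct functions occur with index $j$. On $n$ new examples, let $\hat u$ minimize $\sum_j\hat{\mathbf E}(\psi_{u,j}+\lambda_j\psi_{u,j}^2)$. Then for each fixed $u$, with probability at least $1-2\sum_je^{-B_j}$,*
$$\sum_j\mathbf E\psi_{\hat u,j}\le\sum_j\Big(\mathbf E\psi_{u,j}+4\lambda_j\mathbf E\psi_{u,j}^2+\frac{3B_j}{\lambda_jn}\Big).$$

### 3.2. Stopping a Sequence of Rules

Put $t_j=2^{-j}$. Given rules $f_k,\dots,f_{J+1}$ with $1\le k\le J-2$, let $\tau(x)$ be the least $j\in[k,J-1]$ for which
$$\rho(f_{j+1}(x),f_{j+2}(x))>t_j,$$
or $J$ if there is none. The *stopped rule with start $k$* is $u(x)=f_{\tau(x)}(x)$. Its *brackets* are
$$\phi_j=\big(l_{f_{\min(\tau,j)}}-4t_j\big)_+\qquad(k<j\le J).$$
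Note that $\phi_j$ is determined by $f_k,\dots,f_{j+1}$.

**LEMMA 5.** *The brackets increase with $j$, and $\phi_j\le l_u\le\phi_j+8t_j$. Further, let $h$ be a rule, and let $E_j$ be the event that $\rho(f_{j+1},h)>t_j/2$ or $\rho(f_{j+2},h)>t_j/2$. If $s_k=s_{k+1}=1$ and $s_j\ge\min(1,16t_j)$ for all $j$, then*
$$(l_u-l_h)_+\le16t_J+2\sum_{j=k}^{J-1}\min(l_{f_j},s_j)\mathbf 1_{E_j}.\tag{4}$$

*Proof.* For $k<j\le\tau$ we have $\rho(f_j,f_{j+1})\le2t_j$, and hence $\rho(f_j,f_\tau)\le4t_j$. These inequalities give the claims about the brackets.

Fix a point where $\Delta=l_u-l_h>0$, and let $i$ be the least integer greater than $k$ with $8t_i\le\Delta$. By minimality, $\Delta<16t_j$ for $k+1<j\le i$. Thus $\Delta\le s_j$ for $k\le j\le\min(i,J)$. There are three cases.

- If $i<\tau$, then $l_{f_i}\ge l_u-4t_i\ge\Delta/2$ and $\rho(f_{i+1},h)\ge\Delta-2t_i>t_i/2$. So the term with index $i$ accounts for $\Delta$.
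- If $i\ge\tau$ and $\tau<J$, then $E_\tau$ holds by the definition of $\tau$, and $\Delta\le\min(l_{f_\tau},s_\tau)$.
- If $i\ge\tau=J$, then $\Delta<16t_J$. ∎

### 3.3. Conventions for the Upper Bounds

Fix $P$ and a rule $h\in\mathcal H$ with $\mathbf r(h)\le\mathbf r^*+\alpha\nu$. From now on put
$$R=\mathbf r(h)+\nu,\qquad J=\lceil\log_2(1/\alpha\nu)\rceil+3 .$$
It suffices to attain risk $\mathbf r(h)+O(\alpha R)$ with probability $1-O(\delta)$, since we can then divide $\alpha$ and $\delta$ by constants.

Examples are drawn in independent blocks of fixed or Poisson size. If their expected total is at most $m$, with $m\ge\ln(1/\delta)$, then the total exceeds $4m$ with probability at most $\delta$. So it suffices to bound the expected total.

The learner does not know which cell contains $h$, so it tries all of them and builds a tree. Nodes at the same depth use the same blocks. We need the conclusion of Lemma 3 only along one *correct branch*, whose cells all contain $h$. The other branches affect only the number of candidates in Lemma 4.

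## 4. AN UPPER BOUND FOR ARBITRARY CAPACITIES

**THEOREM 2.** *There is an absolute constant $c>0$ such that, for every countable $\mathcal H$ and every loss in $[0,1]$,*
$$m(\alpha,\nu,\delta)=O\!\left(\frac1{\alpha^2\nu}\Big(\int_{c\alpha\nu}^1K(t)\,dt+\ln\frac1\delta\Big)\ln^3\!\Big(\frac1\alpha\ln\frac e\nu\Big)\right).$$

*Proof.* Put
$$D=\int_{10^{-6}\alpha\nu}^1K(t)\,dt+\ln\frac e\delta,\qquad\kappa_j=K(t_j/7200)+jD,\qquad L=\lceil\log_2(J^3/\alpha)\rceil .$$
We may assume $D<\infty$. Since $K$ is nonincreasing, $\sum_{j\le J}t_j\kappa_j=O(D)$. We will use $O(DL^3/(\alpha^2\nu))$ examples in three blocks.

*A crude estimate.* The first block has $n_0=\lceil D/\nu\rceil$ examples. By Chernoff's bound, $\hat{\mathbf E}l_h\le2R$ with probability at least $1-e^{-D}$. For each $j\le J$, apply Lemma 2(2) to the functions $l_g$, with the zero function as the fixed rule, $t=t_j$, and
$$b=3n_0R/t_j+C_0\kappa_j\ln^2(e+n_0/\kappa_j).$$
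The logarithm here is $O(J)$. With probability $1-O(\delta)$, every $g\in\mathcal H$ with $\hat{\mathbf E}l_g\le3R$ therefore satisfies
$$\mathbf r(g)\le3t_J+\sum_{j\le J}3t_j\,P(l_g>3t_j)=O(J^2R).\tag{5}$$

*The tree.* Let $s_j=\min(1,16t_j)$ and $G_1=\mathcal H$. At a node of depth $j\le J+1$ with class $G_j$, choose $f_j\in G_j$ whose empirical risk on the first block is within $\nu$ of the infimum over $G_j$. Put $w_j=\min(l_{f_j},s_j)$. On the correct branch, (5) gives $\mathbf Ew_j=O(J^2R)$.

All depths share a second block, of Poisson size with mean $n=DL^3/(\alpha\nu)$. At a node of depth $j\le J$, take each example not yet taken on that branch with probability
$$a_j(z)=w_j(z)/(2Ls_j).$$
Apply Lemma 3 to the instances taken, with $t=t_j/2$, $\theta=2^{-L}$ and $\kappa=\kappa_j$. It produces at most $e^{b_j}$ cells, where $b_j=O(\kappa_jL^2)$. The children of the node are the nonempty intersections of $G_j$ with these cells.

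Consider the correct branch, and condition on the first block and on the examples taken before depth $j$. By the independence of the two parts of a thinned Poisson process, and induction, the remaining examples form a Poisson process of intensity $n\sigma_jP$, where
$$\sigma_j=\prod_{i<j}(1-a_i)\ge\frac12-\sum_{i<j-L}a_i .$$
So Lemma 3 applies, with $\mu$ the marginal on $X$ of $n\sigma_ja_jP$. With probability $1-O(\delta)$, for all $j\le J$ and $g\in G_{j+1}$,
$$
\begin{aligned}
\mathbf E\big[w_j\mathbf 1(\rho(g,h)>t_j/2)\big]
&\le2\,\mathbf E\big[\sigma_jw_j\mathbf 1(\rho(g,h)>t_j/2)\big]+2s_j\sum_{i<j-L}\mathbf Ea_i\\
&\le2^{1-L}\mathbf Ew_j+\frac{160Ls_jb_j}{n}+\sum_{i<j-L}\frac{s_j}{s_i}\mathbf Ew_i\\
&=O\big(2^{-L}J^2R+L^3t_j\kappa_j/n\big).
\end{aligned}
$$
The sum over $j$ is $O(\alpha R)$. Both $f_{j+1}$ and $f_{j+2}$ lie in $G_{j+1}$. By (4), the stopped rule $u$ of the correct branch, with start $1$, has risk at most $\mathbf r(h)+O(\alpha R)$.

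*The test.* The candidates are the stopped rules of all branches, with start $1$. Put $\phi_1=0$ and $\psi_j=\phi_{j+1}-\phi_j$ for $1\le j<J$. Then $0\le\psi_j\le8t_j$. The number of possible $\psi_j$ is at most $e^{B_j}$, where $B_j=\sum_{i\le j+1}b_i$, and $\sum_jt_jB_j=O(DL^2)$.

Apply Lemma 4 with $\lambda_j=\alpha/(16t_j)$ and a third block of $\lceil DL^2/(\alpha^2\nu)\rceil$ examples. Since $4\lambda_j\psi_j^2\le2\alpha\psi_j$ and $\sum_j\psi_j=\phi_J$, with probability $1-O(\delta)$ the selected rule satisfies
$$\mathbf r(\hat u)\le8t_J+(1+2\alpha)\mathbf r(u)+O(\alpha\nu)\le\mathbf r(h)+O(\alpha R).\qquad∎$$

## 5. SAMPLE SIZE BOUNDS WITHOUT LOGARITHMS

Assume now that $K(t)\le Dt^{-p}$ for $0<t\le1$, where $0<p<1$ and $D\ge1$. We first replace the factor $J^2$ in (5) by a constant. This requires leaving $\mathcal H$, but we must do so in a way that preserves (3).

**DEFINITION 2.** A *mixed rule* is a random rule $f$ with finitely many possible values. It is *$\beta$-dominated* by $G\subseteq\mathcal H$ if there is a finitely supported measure $\omega$ on $G$, of mass at most $\beta$, such that $\Pr(f(x)=a)\le\omega\{g:g(x)=a\}$ for all $x$ and $a$.

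Expectations involving a mixed rule include its randomness. If (3) holds for all $g\in G$, then it holds for such an $f$ with the right side multiplied by $\beta$.

**LEMMA 6.** *Let $0<s\le1$. There is a procedure that, given a nonempty $G\subseteq\mathcal H$, uses blocks of expected total size $O(Ds^{1-p}/\nu)$ and returns a mixed rule $f$ that is $e$-dominated by $G$. If $h\in G$, then $\mathbf E\min(l_f,s)=O(R)$ with probability $1-O(e^{-D})$.*

*Proof.* Put $\gamma_j=s2^{-j^3}$ for $j\ge0$. We define procedures $\mathcal A_j$ that control the loss truncated at $\gamma_j$, and return $\mathcal A_0(G)$. If $\gamma_j\le\nu$, then $\mathcal A_j(G)$ is any member of $G$. Otherwise put
$$M=2^{j+1},\qquad t=2^{-j}\gamma_{j+1},\qquad\theta=4^{-j}\gamma_{j+1}/\gamma_j,\qquad\kappa=2(j+1)^3D(3600/t)^p .$$
Let $b$ be given by Lemma 3, and put $n=8^j\gamma_jb/\nu\ge1$.

*The procedure.* Build a tree starting from $G_1=G$. At a node of depth $i\le M+2$, compute $f_i=\mathcal A_{j+1}(G_i)$. If $i\le M+1$, let $w_i$ be the average of $\min(l_{f_i},\gamma_j)$ over the randomness of $f_i$. Form cells for $w_i$ from a block of mean $n$, and branch on the nonempty intersections $G_{i+1}$ of $G_i$ with the cells. Each depth uses new blocks.

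Each branch defines a mixed rule $u$ as follows. Draw $f_1,\dots,f_{M+2}$ independently, and an index $i_0$ uniformly from $\{1,\dots,M\}$. At $x$, call $i\le M+1$ an *outlier* if $\rho(f_i(x),f_{M+2}(x))>2t$. Delete the last outlier from the list $f_1(x),\dots,f_{M+1}(x)$, or the first entry if there is no outlier. Let $u(x)$ be entry $i_0$ of the remaining list.

Select a branch by Lemma 4 on $\lceil n\rceil$ new examples. Use one function per candidate, the average of $\min(l_u,\gamma_j)$, and take $\lambda=2^{-j-1}/\gamma_j$ and $B=(M+1)b$.

*Domination.* The law of $u(x)$ is at most $1/M$ times the sum of the laws of $f_1(x),\dots,f_{M+1}(x)$. Each level thus multiplies the domination constant by at most $1+2^{-j-1}$. The product of these factors is at most $e$.

*Loss.* Suppose that on the correct branch (3) holds and $\mathbf E\min(l_{f_i},\gamma_{j+1})\le U_{j+1}$ for every $i$. Then $\mathbf Ew_i\le U_{j+1}\gamma_j/\gamma_{j+1}$. Let $F_i$ be the event that $\rho(f_{i'},h)>t$ for some $i'>i$. These later rules are $e$-dominated by $G_{i+1}$ and are drawn independently of $f_i$. Hence
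$$\mathbf E\big[\min(l_{f_i},\gamma_j)\mathbf 1_{F_i}\big]\le(M+1)e\,(4^{-j}U_{j+1}+40\cdot8^{-j}\nu)=O\big(2^{-j}(U_{j+1}+\nu)\big).$$

If $F_i$ fails, no index after $i$ is an outlier. If in addition $i$ is not deleted, then $i$ is not an outlier either, so $\rho(f_i,h)\le3t$. Write $\chi_j(a)=\min(a,\gamma_j)-\min(a,\gamma_{j+1})$. This function is $1$-Lipschitz and vanishes for $a\le\gamma_{j+1}$. In the case just described, therefore,
$$\min(l_{f_i},\gamma_j)\le(1+3\cdot2^{-j})\min(l_{f_i},\gamma_{j+1})+\chi_j(l_h).$$

Sum over the entries that are not deleted, divide by $M$, and apply Lemma 4. The selected rule has $\mathbf E\min(l_u,\gamma_j)\le U_j$, where
$$U_j=(1+O(2^{-j}))\big(U_{j+1}+\mathbf E\chi_j(l_h)\big)+O(2^{-j}\nu).$$
At the last level we may take $U_j=\nu$. Since $\sum_j\chi_j(l_h)\le l_h$, we obtain $U_0=O(R)$.

*Sample size and confidence.* The number of calls to $\mathcal A_j$ that use distinct blocks is $\prod_{i<j}(2^{i+1}+2)=2^{O(j^2)}$. This is also the number of calls along correct branches. Each has $M+2$ blocks of its own, and $n\le2^{O(j^2+1)}D\gamma_j^{1-p}/\nu$. The expected total is at most
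$$\frac{Ds^{1-p}}{\nu}\sum_j2^{O(j^2+1)-(1-p)j^3}=O(Ds^{1-p}/\nu).$$
Since $b\ge(j+1)^3D$, the failure probabilities sum to $O(e^{-D})$. ∎

**THEOREM 3.** *Let $0<p<1$ and $D\ge1$. If $\mathcal H$ is countable, the loss lies in $[0,1]$, and $K(t)\le Dt^{-p}$ for $0<t\le1$, then*
$$m(\alpha,\nu,\delta)=O\!\left(\frac{D+\ln(1/\delta)}{\alpha^2\nu}\right),$$
*where the constant depends only on $p$.*

*Proof.* Increase $D$ so that $D\ge\ln(e/\delta)$. Put
$$k_0=\lceil\log_2(1/\alpha)\rceil,\qquad s_j=\min(1,16t_j/\alpha),\qquad\theta_j=\max(t_j,\alpha/j^2).$$
Note that $s_j=1$ for $j\le k_0+1$.

*The tree.* Start from $G_1=\mathcal H$, and use new blocks at each depth $j\le J+1$. Apply Lemma 6 to $G_j$, with $s=s_j$ and with $jD$ in place of $D$. Draw $\lceil jD\rceil$ rules from the resulting mixed rule, and branch on which of them is $f_j$.

If $j\le J$, form cells for $w_j=\min(l_{f_j},s_j)$, with $t=t_j/2$, $\theta=\theta_j$ and $\kappa=2jD(7200/t_j)^p$. Then $b_j=O(j^32^{pj}D)$. Use a block of mean $s_jb_j/(\theta_j\nu)$, and branch on the nonempty intersections $G_{j+1}$ of $G_j$ with the cells.

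Since $s_j/\theta_j\le16j^2t_j/\alpha^2$, these blocks have expected total size $O(D/(\alpha^2\nu))$. The calls to Lemma 6 use $O(D/(\alpha\nu))$ more examples.

With probability $1-O(\delta)$ there is a branch on which, for all $j<J$,
$$\mathbf Ew_j=O(R),\qquad\mathbf E[w_j\mathbf 1_{E_j}]=O(\theta_jR).\tag{6}$$
To find it, always follow the cell of $h$. Lemma 6, domination and (3) show that the mixed rule $f$ at depth $j$ has $\mathbf E\min(l_f,s_j)=O(R)$ and
$$\mathbf E[w_i\mathbf 1(\rho(f,h)>t_i/2)]=O(\theta_iR)\qquad(i=j-1,\ j-2;\ i\ge1).$$
By Markov's inequality, a draw satisfies these three bounds, each multiplied by $9$, with probability at least $2/3$. Follow the first draw that does. There is one except with probability $e^{-jD}$.

*Choosing the start.* For $1\le k\le k_0$, let $u_k$ be the stopped rule of this branch with start $k$, and let $\phi_{k,j}$ be its brackets. By (4), (6) and $\alpha\le2t_k$, there is a constant $C_1$ with
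$$\mathbf E(l_{u_k}-l_h)_+\le C_1t_kR .\tag{7}$$
In particular $\mathbf r(u_k)=O(R)$. Define the *gain* $g_k=\mathbf E(l_h-l_{u_k})_+$. Let $k^*$ be the least $k\le k_0$ with $g_k\ge2C_1t_kR$, or $k_0$ if there is none. Before $k^*$, the stopped rules have losses close to that of $h$ and so form a short chain. At $k^*$, the gain will pay for the length of the last link.

*The test.* The candidates are all pairs of a branch and a start $k\le k_0$. For each, put
$$v_0=0,\qquad v_j=\phi_{\min(k,j),\,j+1},\qquad\psi_j=v_j-v_{j-1}\qquad(1\le j<J).$$
Then $\sum_j\psi_j=\phi_{k,J}$. The function $\psi_j$ is determined by $\min(k,j)$ and $f_1,\dots,f_{j+2}$, so we may take $B_j=\Theta(j^32^{pj}D)$ with $B_j\ge jD$.

Let $\lambda_j=\alpha2^{(1+p)j/2}/64$. For $j\le k$ we have $|\psi_j|\le1$ and $\lambda_j\le1/32$. For $j>k$ we have $0\le\psi_j\le8t_j$. Thus Lemma 4 applies.

Consider the branch satisfying (6), with start $k^*$. For $j>k^*$, we have $\mathbf E\psi_j^2\le8t_j\mathbf r(u_{k^*})$. For $1\le j\le k^*$, Lemma 5 gives $(l_{u_j}-v_j)^2\le4t_jl_{u_j}$, and so by (7),
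$$\mathbf E(v_j-l_h)^2\le8t_j\mathbf r(u_j)+2\,\mathbf E|l_{u_j}-l_h|\le O(t_jR)+2g_j .$$
Also $\mathbf E\psi_1^2\le\mathbf r(u_1)$, and $g_j=O(t_jR)$ for $j<k^*$. It follows that for every $j$,
$$\mathbf E\psi_j^2\le O(t_jR)+4g_{k^*}\mathbf 1(j=k^*).$$

Since $p<1$, we have $\sum_j\lambda_jt_j=O(\alpha)$ and $\sum_jB_j/\lambda_j=O(D/\alpha)$. With $\lceil D/(\alpha^2\nu)\rceil$ new examples, Lemmas 4 and 5 show that, with probability $1-O(\delta)$, the selected stopped rule satisfies
$$\mathbf r(\hat u)\le\mathbf r(u_{k^*})+\tfrac12g_{k^*}+O(\alpha R)\le\mathbf r(h)+C_1t_{k^*}R-\tfrac12g_{k^*}+O(\alpha R).$$
By the choice of $k^*$, either $C_1t_{k^*}R\le g_{k^*}/2$ or $t_{k^*}\le\alpha$. The theorem follows. ∎

**COROLLARY 3.** *If $\mathcal H$ is countable, the loss lies in $[0,1]$, and $\mathcal C(t)\le(\Gamma/t)^{2W}$ for $0<t\le1$, with $\Gamma\ge2$ and $W\ge1$, then, with an absolute constant,*
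$$m(\alpha,\nu,\delta)=O\!\left(\frac{W\ln\Gamma+\ln(1/\delta)}{\alpha^2\nu}\right).$$

*Proof.* Apply Theorem 3 with $p=1/2$ and $D=O(W\ln\Gamma)$. ∎

Haussler's Theorems 10 and 11 are capacity bounds of this form. The first covers $[0,1]$-valued rules of pseudo dimension $W$ under any $1$-Lipschitz loss, with $\Gamma$ an absolute constant. The second concerns feedforward nets with $W$ weights, with $\Gamma$ proportional to the depth times the product of the Lipschitz bounds. An uncountable space can be replaced by a countable subspace whenever the optimal risks agree, as they do for nets with continuous units and a dense set of weights.

In these applications, then, the term $W\ln(1/\alpha\nu)$ can be deleted if rules outside $\mathcal H$ are allowed. For constant $\Gamma$, the remaining bound has the order already required by binary classification (Devroye, Györfi, and Lugosi, 1996; see also Mathiasen et al., 2026).

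## 6. CONCLUSION

In Haussler's general bound, the logarithm of the capacity can almost be replaced by its average over all scales. At fixed $\alpha$ and $\delta$, the worst-case price of the replacement lies between the orders $\ln\ln(1/\nu)$ and $(\ln\ln(1/\nu))^3$. A finite capacity integral does not guarantee a sample size of order $1/\nu$, whereas a bound $K(t)=O(t^{-p})$ with $p<1$ does.

We have not determined the exact power of the iterated logarithm. Two of the three factors in Theorem 2 come from Lemma 2, and the third comes from sharing one block among all scales. Also, the example of Section 2 uses a very large action space. We do not know whether an iterated logarithm can occur when the actions are real numbers and the loss is Lipschitz.

## 7. APPENDIX

### 7.1. Proof of Lemma 2

We first prove a double sample statement.

(∗) *Let $b\ge1$. If $\mathcal H$ has a $(t,2b)$-partition with at most $e^b$ parts on every sequence of $2n$ points, then the conclusion of part 2 holds.*

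Suppose some $g$ violates the conclusion, and draw a second sample of $n$ points. A median of a binomial variable is at least the integer part of its mean. So with probability at least $1/2$, we have $\rho(g,h)>3t$ at $19b$ or more points of the second sample.

Fix a partition on the unordered double sample, and a representative of each part. Let $g'$ represent the part of $g$. The set $\{\rho(g',h)>2t\}$ then contains at most $3b$ points of the first sample and at least $17b$ of the second.

Now exchange corresponding points of the two samples independently with probability $1/2$. For a fixed set containing $s\ge17b$ of the $2n$ points, Hoeffding's inequality bounds the probability that at most $3b$ fall in the first sample by
$$\exp\big(-(s-6b)^2/(2s)\big)\le e^{-3b}.$$
The probability of a violation is thus at most $2e^be^{-3b}\le e^{-b}$. This proves (∗), so part 2 follows from part 1.

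For part 1, round $\kappa$ up to an integer, and put $t'=t/6$ and $k=100\kappa$. On any $2k$ points, a cover of radius $t'/200$ for the empirical measure gives a $(t',2\kappa)$-partition with at most $e^\kappa$ parts, by Markov's inequality. So (∗) applies with sample size $k$, threshold $t'$ and $b=\kappa$.

For each multiset of $k$ of the given points, fix a cover of radius $t'/200$ and size at most $e^\kappa$ for its empirical measure. Let $\mathcal G$ be the union of these covers, so that
$$|\mathcal G|\le e^\kappa(e+2en/k)^k .$$
By (∗), for every $h\in\mathcal H$ and every distribution $Q$ on the given points, some $g\in\mathcal G$ has $Q(\rho(g,h)>t/2)\le1/5$.

Fix $h$ and give each point weight $1$. In each of $T=\lceil7\ln(e+4n/\kappa)\rceil$ rounds, choose such a $g$ for the normalized weights, and double the weights of the points where $\rho(g,h)>t/2$. The final total weight is at most $2n(6/5)^T$. Hence the number of points doubled in at least half of the rounds is at most
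$$2n(6/5)^T2^{-T/2}\le2ne^{-T/7}\le\kappa/2 .$$

Partition $\mathcal H$ according to the sequence chosen from $\mathcal G$. If $h$ and $h'$ have the same sequence, then at all but $\kappa$ points some member of it is within $t/2$ of both. This is therefore a $(t,\kappa)$-partition. The logarithm of its size is at most $T\ln|\mathcal G|=O(\kappa\ln^2(e+n/\kappa))$. ∎

### 7.2. Proof of Lemma 3

Put $b=C\kappa\ln^2(1/\theta)$ and $n=\lceil20b/\theta\rceil$. For a large enough absolute constant $C$, we have $b\ge C_0\kappa\ln^2(e+n/\kappa)$. If the process has $N$ points, choose $\min(N,n)$ of them at random. Let the cells be the parts of a $(t/3,b)$-partition on these points, given by Lemma 2.

If $\mu(X)\le40b$, there is nothing to prove. Otherwise $N\ge\mu(X)/2$, except with probability $e^{-\mu(X)/8}\le e^{-b}$. Given $N$, the chosen points are independent with law $\mu/\mu(X)$. By Lemma 2(2), except with further probability $e^{-b}$, every $g$ in the cell of $h$ has
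$$\mu(\rho(g,h)>t)\le\frac{20b\,\mu(X)}{\min(N,n)}\le\theta\mu(X)+40b.\qquad∎$$

### 7.3. Proof of Lemma 4

For $|a|\le1/2$ we have $e^{-a-a^2}\le1-a$ and $e^{a+a^2}\le1+a+4a^2$. Put $a=\lambda\psi(z)$, take expectations, and apply Markov's inequality to the product over the sample. The inequalities
$$\mathbf E\psi\le\hat{\mathbf E}(\psi+\lambda\psi^2)+\frac{2B}{\lambda n},\qquad\hat{\mathbf E}(\psi+\lambda\psi^2)\le\mathbf E\psi+4\lambda\mathbf E\psi^2+\frac{B}{\lambda n}$$
then fail with probabilities at most $e^{-2B}$ and $e^{-B}$, respectively. For each $j$, apply the first to all functions with index $j$ and the second to $\psi_{u,j}$. Summing over $j$ and using the minimality of $\hat u$ gives the result. ∎
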